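# Counting Local Minimizers and Proximal Gradient Fixed Points for Random Nonconvex Quadratic Problems on the Sparse Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the local minimizers of $\frac12x^TAx-b^Tx$ over the nonnegative vectors in $R^m$ with sum $s$ and at most $r$ nonzero entries. Here $A=B+B^T$, and $B,b$ have independent standard Gaussian entries. Liu and Wang use this problem to test their accelerated proximal gradient method with variable stepsize. Our results hold for fixed $s$, with probability tending to one as $m\to\infty$. The sparsity constraint has a sharp threshold at $r=4\log_3m$. Above it, the constraint is inactive at every local minimizer, and there are $m^{2s^2+o(1)}$ local minimizers. Their typical and largest support sizes are asymptotic to $(16s^4\log_3m)^{1/3}$ and $(8s^2\log_3m)^{1/2}$. Below it, the constraint is active at $(m^r3^{-r^2/4})^{1+o(1)}$ local minimizers. To the same accuracy, that many attract the method with a constant stepsize below $1/\|A\|$. The variable stepsize, started from any fixed value, leaves at most $m^{O(\sqrt r)}$ possible accumulation points. We also obtain the number and support sizes of the local minimizers for $b=0$.

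**Keywords** Nonconvex, Sparse simplex, Random quadratic program, Local minimizer, Proximal gradient method, Variable stepsize strategy

**Mathematics Subject Classification (2020)** 90C20 · 90C26 · 60B20 · 65K10

## 1 Introduction

Quadratic minimization over a simplex arises in portfolio selection and population genetics, and its random instances are common benchmarks for nonconvex first-order methods. We study the problem

$$\text{(P)}\qquad \min_{x\in\Delta_r} f(x)=\tfrac12x^TAx-b^Tx,\qquad \Delta_r=\Big\{x\in R^m: x\ge0,\ \sum_ix_i=s,\ \|x\|_0\le r\Big\},$$

where $A=B+B^T$, $b=\beta\tilde b$, $\beta\in\{0,1\}$, and all entries of $B$ and $\tilde b$ are independent standard Gaussians. The number $s>0$ is fixed, while $1\le r\le m$ may depend on $m$.

The proximal gradient map for (P) is

$$T_\lambda(y)=\operatorname{Proj}_{\Delta_r}\big(y-\lambda\nabla f(y)\big).$$

Because $\Delta_r$ is nonconvex for $r<m$, its fixed points depend on the stepsize $\lambda$. Beck and Eldar [3] and Beck and Hallak [4] developed this hierarchy of stationarity conditions for sparse problems.

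Earlier probabilistic work treats $b=0$ and $r=m$. Chen, Peng and Zhang [10], Chen and Peng [9], and Chen and Pittel [11] proved that the global minimizer is sparse for various ensembles. Chen [8] recently studied the probability that it is a vertex for the Gaussian orthogonal ensemble (GOE), which is the law of our $A$.

Less is known about local optima. For independent uniform entries, Kingman [17] bounded their supports by $2.49\sqrt m$. Kingman [18] and Haigh [16] studied optima with a prescribed support size. Pittel [21] improved the bound to $2.14\sqrt m$ for a class of densities on $[0,1]$, and conjectured a polylogarithmic order for that class. For the GOE, a bound $O(\log m)$ follows from the small probability of positive semidefiniteness [13], an estimate already used in [9]. As we shall see, this bound loses a factor of two when $\beta=0$ and has the wrong order when $\beta=1$. Counting critical points by the Kac–Rice formula is well developed on spheres [1], where a random linear term is known to simplify the landscape [15].

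Our starting point is the paper of Liu and Wang [19]. They add the sparsity constraint to a test problem of Wen, Chen and Pong [23], which gives (P) with $\beta=1$ and $r=\lfloor m/100\rfloor$. (Their upper bounds $x_i\le u$ are redundant, since $u\ge s$.) They then compare a constant stepsize with a variable one. This suggests a question: *how many local minimizers does the sparsity constraint create, and how many of them remain fixed points at a given stepsize?*

We answer it by showing that the number with $k$ nonzero entries is approximately $m^{\theta}3^{-k^2/4}$, for an explicit exponent $\theta$ that depends on $k$, $r$ and the stepsize. This describes the actual count with high probability, and not only its mean. The lower bound holds up to any fixed relative margin from the support size at which the expression drops to one. For $\beta=0$ and $r=m$, the largest support is $(2+o(1))\log_3m$, a sharp Gaussian counterpart of Pittel's conjecture. We know of no earlier sharp result of this kind for (P).

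Section 2 characterizes the fixed points and proves the upper bounds. Section 3 proves the matching lower bound. Section 4 derives the threshold and compares the two stepsize strategies.

## 2 Local Minimizers and Proximal Gradient Fixed Points on the Sparse Simplex

We write w.h.p. for "with probability tending to one as $m\to\infty$", and we assume throughout that $m$ is large. Put $\ell=\sqrt{2\ln m}$. The letter $C$ denotes constants that depend only on $s$. The symbol $R_k$ denotes an error term of the form

$$R_k=\varepsilon_kk^2+Ck\ln\ell ,$$

where $\varepsilon_k\to0$ is a nonnegative sequence independent of $m$. Both may change from line to line.

For $S\subset\{1,\dots,m\}$, let $\mathbf 1_S$ be its indicator vector and $A_S$ the principal submatrix. Let $V_S$ be the space of vectors supported on $S$ with sum zero. Write $x_{\min}$ for the smallest positive entry of $x$.

**Definition 2.1** Let $\tau\in[0,\infty]$. A point $x\in\Delta_m$ with support $S$ is *$\tau$-stationary* if, for some $v\in R$,

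$$\nabla_if(x)=v\quad(i\in S),\qquad \nabla_jf(x)\ge v-\tau x_{\min}\quad(j\notin S).\tag{1}$$

It is *nondegenerate* if the inequalities are strict and $A$ is positive definite on $V_S$.

Let $M_k(\tau)$ count the $\tau$-stationary points with $k$ nonzero entries. Let $M_k^+(\tau)$ count those for which $A$ is positive semidefinite on $V_S$.

Given a deterministic $\lambda=\lambda(m)\ge0$, let $N_k$ count the local minimizers of (P) with $\|x\|_0=k$ and $x\in T_\lambda(x)$. The choice $\lambda=0$ counts all local minimizers. Set

$$\tau_k=0\quad(k<r),\qquad \tau_r=1/\lambda .$$

The following characterization is essentially that of [4].

**Lemma 2.1** *Let $x\in\Delta_r$ and $\|x\|_0=k$.*

*(a) For $\lambda>0$, we have $x\in T_\lambda(x)$ if and only if $x$ is $\tau_k$-stationary.*

*(b) For $\lambda\ge0$, we have $N_k\le M_k^+(\tau_k)$.*

*(c) If $x$ is a nondegenerate $\tau_k$-stationary point, then it is a strict local minimizer of (P) and $T_\lambda(x)=\{x\}$.*

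*Proof* See Appendix A.

The exponent in our estimates is defined by

$$\sigma_k^2=\beta^2+\frac{2s^2}k,\qquad a_k=\frac{2s^2k}{\beta^2k+4s^2},\qquad h=\frac{s\tau}{k\sigma_k},\qquad t=\min\{1,h/\ell\},$$

$$\theta_k(\tau)=k-(1-t)^2(k-a_k).\tag{2}$$

Thus $\theta_k(0)=a_k$ and $\theta_k(\infty)=k$. We also have

$$a_1\le a_k\le k/2,\qquad a_k\le\theta_k(\tau)\le\min\{k,\ a_k+2kt\}.\tag{3}$$

**Lemma 2.2** *Let $\Phi$ be the standard normal distribution function. For $1\le k\le m$,*

$$J_k:=\binom mk\int_Re^{-(k-a_k)z^2/2}\,\Phi(z+h)^{m-k}\,dz\le\min\Big\{(C\ell)^{k+1}m^{\theta_k(\tau)},\ 4\binom mk\Big\}.$$

*Proof* See Appendix B.

The covariances of $A$ are

$$\operatorname{Cov}(u^TAv,\ u'^TAv')=2\langle u,u'\rangle\langle v,v'\rangle+2\langle u,v'\rangle\langle v,u'\rangle.\tag{4}$$

Hence the compression of $A$ to a fixed $n$-dimensional subspace has the law $\mathrm{GOE}_n$, with density proportional to $\exp(-\operatorname{tr}H^2/8)$. We need two known facts about this law.

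**Lemma 2.3** *Let $H\sim\mathrm{GOE}_n$.*

*(a) [12] For $u\ge0$, $\mathbb P(\|H\|>4\sqrt n+2u)\le e^{-u^2/2}$. In particular, $\mathbb E(1+\|H\|)^k\le(C\sqrt k)^k$ for $n\le k$.*

*(b) [13] $p_n:=\mathbb P(H\succeq0)=3^{-n^2/4+o(n^2)}$.*

The large deviation principle underlying (b) is due to Ben Arous and Guionnet [5]. We put $p_n=1$ for $n\le0$.

Let $\mathcal G$ be the event $\max_{i,j}|A_{ij}|\le4\ell$. A union bound gives $\mathbb P(\mathcal G)\ge1-2m^{-2}$.

**Lemma 2.4** *For $1\le k\le m$ and $\tau\in[0,\infty]$,*

$$\mathbb E[M_k^+(\tau);\mathcal G]\le(Ck\ell)^{3k}\,p_{k-2}\,m^{\theta_k(\tau)}.\tag{5}$$

*If $\beta=1$, then also*

$$\mathbb E[M_k(\tau);\mathcal G]\le\ell^2(C/\sqrt k)^kJ_k\le\ell^3(C\ell/\sqrt k)^k\,m^{\theta_k(\tau)}.\tag{6}$$

*Proof* Fix $S$ with $|S|=k$. Let the columns of $U$ be an orthonormal basis of $V_S$, and put

$$x^S=(s/k)\mathbf 1_S,\qquad H=U^TAU,\qquad \eta=U^T\nabla f(x^S).\tag{7}$$

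For $x=x^S+U\xi$, the equalities in (1) say that $\eta+H\xi=0$. By (4), $\eta\sim N(0,\sigma_k^2I)$ is independent of $H$. Since $H$ is almost surely invertible, each face contains at most one solution.

Substitute $\eta=-H\xi$, which is the Kac–Rice formula [2] for an affine field, and then condition on the common value $v$. The probability that $\mathcal G$ holds and $S$ supports a $\tau$-stationary point equals

$$\sqrt k\int\!\!\int_R q_x(v\mathbf 1)\ \mathbb E\big[\,|\det H|\,1_{\mathcal G}\,1_{\mathcal O}\ \big|\ \nabla_Sf(x)=v\mathbf 1\big]\,dv\,dx.\tag{8}$$

Here $x$ ranges over the open face, $q_x$ is the density of $\nabla_Sf(x)$, and $\mathcal O$ is the event given by the inequalities in (1). For $M_k^+$ we insert the factor $1_{H\succeq0}$. When $k=1$, the face is a point of volume one and $\det H=1$.

Put $\sigma^2=\beta^2+2\|x\|^2\ge\sigma_k^2$. By (4), $\nabla f(x)$ has covariance $\sigma^2I+2xx^T$. On the coordinates in $S$, this matrix has determinant at least $\sigma^{2k}$, and

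$$\mathbf 1^T(\sigma^2I+2xx^T)^{-1}\mathbf 1=\frac1{\sigma^2}\Big(k-\frac{2s^2}{\beta^2+4\|x\|^2}\Big)\ge\frac{k-a_k}{\sigma^2}.$$

With $v=-\sigma z$, we obtain

$$q_x(v\mathbf 1)\,|dv|\le\sigma_k^{1-k}e^{-(k-a_k)z^2/2}\,|dz|.$$

The gradient coordinates outside $S$ are independent $N(0,\sigma^2)$ variables, independent of those in $S$. Since $x_{\min}\le s/k$, the conditional probability of $\mathcal O$ is at most $\Phi(z+h)^{m-k}$.

Let $H'$ be the compression of $A$ to a $(k-2)$-dimensional subspace of $V_S$ orthogonal to $x$, taken empty if $k\le2$. By (4), $H'$ is independent of the whole vector $\nabla f(x)$. In a suitable basis, $H$ is obtained by adding one row and one column to $H'$. Thus all but two singular values of $H$ are at most $\|H'\|$. On $\mathcal G$ we have $\|H\|\le4k\ell$, and therefore

$$|\det H|\le(4k\ell)^2(1+\|H'\|)^k,\qquad |\det H|\,1_{H\succeq0}\le(4k\ell)^k\,1_{H'\succeq0}.$$

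Finally, $\sqrt k$ times the volume of the face is $ks^{k-1}/(k-1)!\le(C/k)^k$. We have $\sigma_k^{1-k}\le(Ck)^{k/2}$ in general, and $\sigma_k^{1-k}\le1$ if $\beta=1$. Insert these bounds in (8), sum over $S$, and apply Lemmas 2.2 and 2.3. ∎

**Theorem 2.1** *(Upper bound) W.h.p., simultaneously for all $1\le k\le r$,*

$$N_k\le m^{\theta_k(\tau_k)}\,3^{-k^2/4}\,e^{R_k}.$$

*Proof* By Markov's inequality, the probability that $\mathcal G$ holds and $M_k^+(\tau_k)$ exceeds $\ell^k$ times the right side of (5) is at most $\ell^{-k}$. These probabilities sum to $o(1)$. Now use Lemma 2.1(b), Lemma 2.3(b) and $k\ln k=o(k^2)$. ∎

The next theorem covers all fixed points, including saddle points, and applies to $r=\lfloor m/100\rfloor$.

**Theorem 2.2** *Let $\beta=1$ and $r/m^{2/3}\to\infty$. W.h.p. the fixed points of $T_\lambda$ are the same for all $\lambda>0$, and they are exactly the KKT points of $f$ on the convex simplex $\Delta_m$. There are at most $m^C$ of them, and each has at most $C\ln m$ nonzero entries.*

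*Proof* The KKT points on $\Delta_m$ are the $0$-stationary points. By (6) and $J_r\le4(em/r)^r$,

$$\mathbb E[M_r(\infty);\mathcal G]\le\ell^2(Cm/r^{3/2})^r\to0.$$

So w.h.p. no fixed point has $r$ nonzero entries.

Next, $\theta_k(0)<2s^2$. Choose $C_1>s^2$ so large that $(C\ell/\sqrt k)^k\le e^{-k}$ for $k\ge C_1\ell^2$. By (6),

$$\sum_{k\ge C_1\ell^2}\mathbb E[M_k(0);\mathcal G]\le2\ell^3m^{2s^2-2C_1}\to0.$$

For all $k$ we have

$$(C\ell/\sqrt k)^k\le e^{C^2\ell^2/(2e)}=m^{C^2/e},\tag{9}$$

so the expected total on $\mathcal G$ is polynomial in $m$. Markov's inequality and Lemma 2.1(a) finish the proof. ∎

## 3 Growth Rate of the Number of Local Minimizers

To match Theorem 2.1, we must control the correlation between overlapping supports. We use a second moment argument truncated under a planted law, as in [20]. The planted event is chosen to be convex, so that the truncation can be justified by log-concavity.

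**Lemma 3.1** *(a) [22] Marginals of log-concave densities are log-concave.*

*(b) ([14], sharpening [7]) If $Y$ has a log-concave density $p$ on $R^d$, then for $\rho>0$,*

$$\mathbb P\big(\ln p(Y)\ge\mathbb E\ln p(Y)+\rho\big)\le e^{-\rho^2/(2d)}.$$

*(c) [6] If $Y$ is a standard Gaussian vector conditioned on a convex set of positive measure, and $\phi$ is $1$-Lipschitz, then $\mathbb P(\phi(Y)\ge\mathbb E\phi(Y)+\rho)\le e^{-\rho^2/2}$.*

We also use an elementary bound. If $X\sim N(0,V)$ and an event $\mathcal E$ has probability $e^{-I}$, then Jensen's inequality gives $\alpha\,\mathbb E[X|\mathcal E]\le\alpha^2V/2+I$ for all real $\alpha$. Hence

$$|\mathbb E[X|\mathcal E]|\le\sqrt{2VI}.\tag{10}$$

For an index set $J$ of size $j$, let $y_J$ collect the variables $A_{ii'}/\sqrt2$ for $i<i'$ in $J$, together with $A_{ii}/2$ and $\tilde b_i$ for $i\in J$. It is a standard Gaussian vector of dimension $j(j+3)/2\le2j^2$.

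**Lemma 3.2** *Let $|S|=k$. Let $\mathcal C$ be a closed convex set of values of $y_S$, invariant under relabelling of $S$, with probability $e^{-I}>0$. Let $Q_0$ be the law of $y_S$ conditioned on $\mathcal C$. For $J\subset S$ with $|J|=j\ge1$, let $L_J^0$ be the density of $y_J$ under $Q_0$ relative to the standard Gaussian law. Then for $u>0$, with $Q_0$-probability at least $1-2e^{-ju}$,*

$$\ln L_J^0(y_J)\le\frac jkI+j\Big(u+5\sqrt{u(k+I/k)}\Big).$$

*Proof* All expectations are under $Q_0$. We first bound the mean by Shearer's entropy argument. The relative entropy of $Q_0$ with respect to the Gaussian law is $I$. The chain rule writes it as a sum of nonnegative terms $I_e$, one for each coordinate $e$ of $y_S$. The chain rule for $y_J$ conditions on fewer coordinates. By convexity of relative entropy, $\mathbb E\ln L_J^0$ is therefore at most the sum of the $I_e$ over the coordinates of $y_J$. Each coordinate occurs in at most a fraction $j/k$ of the sets $J$ of size $j$. Averaging over $J$ and using symmetry gives

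$$\mathbb E\ln L_J^0\le(j/k)I.\tag{11}$$

Let $p$ be the Lebesgue density of $y_J$ under $Q_0$. Then $\ln L_J^0=\ln p(y_J)+\|y_J\|^2/2+\text{const}$. By Lemma 3.1(a,b), the first term exceeds its mean by more than $2j\sqrt{ku}$ with probability at most $e^{-ju}$.

For the second term, Jensen's inequality gives

$$\mathbb E\|y_S\|^2\le4\ln\mathbb Ee^{\|y_S\|^2/4}\le4(I+k^2).$$

By symmetry, $D^2:=\mathbb E\|y_J\|^2\le4j(k+I/k)$. By Lemma 3.1(c), $\|y_J\|\le D+\sqrt{2ju}$ except with probability $e^{-ju}$. In that case,

$$\tfrac12\|y_J\|^2-\tfrac12D^2\le j\sqrt{8u(k+I/k)}+ju.$$

Adding both deviations to (11) proves the lemma. ∎

**Theorem 3.1** *(Lower bound) Fix $\varepsilon\in(0,1)$. Let $k=k(m)\le r$ satisfy*

$$k^2\le4(1-\varepsilon)\,\theta_k(\tau_k)\log_3m.\tag{12}$$

*Then w.h.p. there are at least $m^{\theta_k(\tau_k)}3^{-k^2/4}e^{-R_k}$ nondegenerate $\tau_k$-stationary points with $k$ nonzero entries. Consequently, w.h.p.,*

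$$\Big|\ln N_k-\theta_k(\tau_k)\ln m+\frac{\ln3}4k^2\Big|\le R_k=o\big(\theta_k(\tau_k)\ln m\big).$$

*Proof* Write $\tau=\tau_k$ and $\Lambda=\theta_k(\tau)\ln m$. By (3) and (12),

$$\Lambda\ge a_1\ln m,\qquad k\le2\sqrt\Lambda,\qquad k\le2\ell^2.$$

It follows that

$$R_k+k^{3/2}\ln\ell+\sqrt{\Lambda k\ln\ell}=o(\Lambda).\tag{13}$$

**Step 1. A convex event.** Fix $S$ with $|S|=k$. Use the notation (7), and put $G=\nabla_Sf(x^S)$. Both $H$ and $G$ are linear in $y_S$, and they are independent by (4). The set

$$\mathcal C=\{H\succeq\mathrm{Id},\ \|G\|_\infty\le\ell^{-8}\}$$

is closed, convex and invariant under relabelling.

Put $n=k-1$. Shifting the density of $H$, and then applying Jensen's inequality and (10), gives

$$\mathbb P(H\succeq\mathrm{Id})=\mathbb E\big[1_{H\succeq0}\,e^{-\operatorname{tr}H/4-n/8}\big]\ge p_n\exp\Big(-\tfrac14\sqrt{8n\ln(1/p_n)}-\tfrac n8\Big)\ge p_ne^{-Ck^{3/2}}.$$

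The covariance of $G$ has eigenvalues in $[2s^2/k,\,C]$. Its density is thus at least $C^{-k}$ on the cube $\|G\|_\infty\le\ell^{-8}$. Therefore

$$I:=-\ln\mathbb P(\mathcal C)\le\frac{\ln3}4k^2+R_k\le Ck^2\ln\ell.\tag{14}$$

**Step 2. A translation.** Put

$$v_0=-(1-t)\ell\sigma_k,\qquad w=\frac{v_0}{\beta^2+4s^2/k}.$$

Define the vector $\nu$ by the identity $\langle\nu,y_S\rangle=w\mathbf 1^TG$. The value at $\nu$ of any linear form in $y_S$ is its covariance with $w\mathbf 1^TG$. Hence

$$H(\nu)=0,\qquad G(\nu)=v_0\mathbf 1,\qquad \tfrac12\|\nu\|^2=(1-t)^2(k-a_k)\ln m=k\ln m-\Lambda.\tag{15}$$

Moreover, $|w|\le\sqrt{a_k\ln m}/s\le\sqrt\Lambda/s$.

Let $Q_0$ be the Gaussian law conditioned on $\mathcal C$, and let $Q$ be its translate by $\nu$. Let $L_J$ be the density of the $J$-marginal of $Q$ relative to the Gaussian law. Then

$$\ln L_J(y_J+\nu_J)=\ln L_J^0(y_J)+\langle\nu_J,y_J\rangle+\tfrac12\|\nu_J\|^2.\tag{16}$$

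On $\mathcal C$ we have $|\langle\nu,y_S\rangle|\le|w|k\ell^{-8}\le1$. Thus $L_S$ vanishes outside $\mathcal C+\nu$, and

$$L_S\le m^ke^{I-\Lambda+1}.\tag{17}$$

**Step 3. The marginal densities.** Put $K=m\,e^{-\varepsilon\sqrt\Lambda/4}$. We claim that, with $Q$-probability $1-o(1)$,

$$L_J\le K^{|J|}\quad\text{for every nonempty }J\subset S.\tag{18}$$

Take $y_S\sim Q_0$, $j=|J|$ and $u=\ln(k\ell)\le C\ln\ell$. We bound the three terms of (16).

(i) By Lemma 3.2 and (14), $\ln L_J^0\le(j/k)I+Cj\sqrt k\ln\ell$, except with probability $2e^{-ju}$.

(ii) By symmetry, $\|\nu_J\|^2\le(j/k)\|\nu\|^2$.

(iii) Put $X_J=\mathbf 1_J^TA\mathbf 1_{S\setminus J}$. Then

$$\langle\nu_J,y_J\rangle=w\Big(\frac sk\mathbf 1_J^TA\mathbf 1_J-\mathbf 1_J^Tb\Big)=w\Big(\sum_{i\in J}G_i-\frac skX_J\Big).$$

We have $X_S=0$, so suppose $j<k$. The pair $(\mathbf 1_S^TA\mathbf 1_S,G)$ is independent of $H$, and the condition on $G$ is symmetric about zero. Hence $\mathbf 1_S^TA\mathbf 1_S$ has mean zero under $Q_0$. By invariance under relabelling and (10),

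$$|\mathbb E_{Q_0}X_J|=\frac{j(k-j)}{k(k-1)}\,|\mathbb E_{Q_0}\operatorname{tr}A_S|\le j\sqrt{8I/k}.$$

The function $X_J$ is $\sqrt{2jk}$-Lipschitz in $y_S$. By Lemma 3.1(c), it lies within $2j\sqrt{ku}$ of its mean, except with probability $2e^{-ju}$. In that case,

$$|\langle\nu_J,y_J\rangle|\le Cj\sqrt{\Lambda\ln\ell/k}.$$

The exceptional probabilities sum over $J$ to at most $4\big((1+e^{-u})^k-1\big)=O(1/\ell)$. Outside these events, (12)–(16) give

$$\ln L_J\le\frac jk\Big(k\ln m-\Lambda+\frac{\ln3}4k^2+o(\Lambda)\Big)\le j\Big(\ln m-\frac{\varepsilon\Lambda}{2k}\Big)\le j\ln K.$$

This proves (18).

**Step 4. The second moment.** We return to the original law of $(A,b)$. Consider the event

$$\nabla_if(x^S)\ge-\sigma_k(\ell-1/\ell)\quad\text{for all }i\notin S.\tag{19}$$

It is independent of $y_S$, and it fails with probability at most $m(1-\Phi(\ell-1/\ell))=O(1/\ell)$.

Let $W_S=L_S(y_S)$ if (18) and (19) hold, and let $W_S=0$ otherwise. Let $Z$ be the average of $W_S$ over all sets of size $k$. Then $\mathbb EZ=1-o(1)$.

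If $S\cap S'=J$, then $y_S$ and $y_{S'}$ share exactly the coordinates $y_J$. Hence $\mathbb E[L_{S'}(y_{S'})\mid y_S]=L_J(y_J)$, where $L_\emptyset=1$. Keeping only the restriction (18) for $S$, we get $\mathbb E[W_SW_{S'}]\le K^{|J|}$. A uniformly chosen $S'$ contains a given set of size $j$ with probability at most $(k/m)^j$. Therefore

$$\mathbb EZ^2\le\sum_{j=0}^k\binom kj\Big(\frac{kK}m\Big)^j\le\exp\big(4\Lambda e^{-\varepsilon\sqrt\Lambda/4}\big)=1+o(1).$$

So $Z\ge1/2$ w.h.p. By (14) and (17), the number of sets with $W_S>0$ is then at least

$$\tfrac12(m/k)^k\,m^{-k}e^{\Lambda-I-1}\ge e^{\Lambda}\,3^{-k^2/4}\,e^{-R_k}.$$

**Step 5. From sets to minimizers.** Suppose that $\mathcal G$ holds and $W_S>0$. By (15), $H\succeq\mathrm{Id}$ and $\|G-v_0\mathbf 1\|_\infty\le\ell^{-8}$.

Put $x=x^S-UH^{-1}\eta$. Then $\|x-x^S\|\le\sqrt k\,\ell^{-8}$, so $x_i=(s/k)(1+O(\ell^{-5}))>0$ for $i\in S$. Also,

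$$\|\nabla f(x)-\nabla f(x^S)\|_\infty\le4\ell\,\|x-x^S\|_1=O(\ell^{-5}).$$

The gradient at $x$ is constant on $S$, with value $v=v_0+O(\ell^{-5})$. Since $\tau s/k\ge t\ell\sigma_k$, we have $\tau x_{\min}\ge t\ell\sigma_k-O(\ell^{-4})$. For $i\notin S$, (19) and $\sigma_k\ge s/\ell$ now give

$$\nabla_if(x)-v+\tau x_{\min}\ge\sigma_k/\ell-O(\ell^{-4})>0.$$

Thus $x$ is a nondegenerate $\tau$-stationary point with support $S$. The last assertion of the theorem follows from Lemma 2.1(c), Theorem 2.1 and (13). ∎

## 4 Consequences for the Sparsity Level and the Stepsize

We apply the counts in three settings. The last two concern Algorithm 1 of [19], which we recall for (P).

It starts from $y_1=x_0\in\Delta_r$ and takes $x_n\in T_{\lambda_n}(y_n)$. It uses the extrapolated point $y_{n+1}=x_n+\gamma_n(x_n-x_{n-1})$, with $\gamma_n\in[0,1)$, provided that

$$\|x_n-x_{n-1}\|^2\le c\,\big(f(x_{n-1})-f(x_n)\big)$$

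and the resulting point satisfies

$$f(x_{n+1})\le f(x_n)+\min\big\{Q_n,\ \delta(f(x_{n-1})-f(x_n))\big\}.$$

Otherwise it uses $y_{n+1}=x_n$. Here $c>0$, $0<\delta<1$, and $(Q_n)_{n\ge1}$ is positive and summable.

The stepsize is either a constant $\lambda\in(0,1/\|A\|)$ or follows the variable rule

$$\lambda_{n+1}=\begin{cases}\mu_1\|d_n\|^2/|d_n^TAd_n|,&\text{if }\lambda_n|d_n^TAd_n|>\mu_0\|d_n\|^2,\\ \lambda_n+\min\{1,\lambda_n\}E(n),&\text{otherwise.}\end{cases}\tag{20}$$

Here $d_n=x_n-y_n$, $0<\mu_1<\mu_0<1$, and $E(n)$ is positive and summable.

By [19, Lemmas 2.1 and 2.5], $\lambda_n\to\lambda^*>0$ and $d_n\to0$. For a constant stepsize, the same proof applies with $\mu_0=\lambda\|A\|$. The projection has a closed graph, so every accumulation point is a fixed point of $T_{\lambda^*}$.

### 4.1 "Loose Constraint"

**Theorem 4.1** *Fix $\varepsilon>0$ and let $(4+\varepsilon)\log_3m\le r\le m$. W.h.p. no local minimizer of (P) has $r$ nonzero entries, and the following hold.*

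*(1) Let $\beta=1$ and $k_*=(16s^4\log_3m)^{1/3}$. The number of local minimizers is*

$$m^{2s^2}\,3^{-(3/4+o(1))k_*^2}.$$

*All but a fraction $o(1)$ of them have support size $(1+o(1))k_*$. The largest support size is $(1+o(1))(8s^2\log_3m)^{1/2}$.*

*(2) Let $\beta=0$. The number of local minimizers is $m^{(1/4+o(1))\log_3m}$. All but a fraction $o(1)$ of them have support size $(1+o(1))\log_3m$. The largest support size is $(2+o(1))\log_3m$.*

*Proof* Take $\lambda=0$. Then $\theta_r=r$ and $R_r=o(r^2)$, so Theorem 2.1 gives $N_r<1$. For $k<r$ we have $\theta_k=a_k$. Fix a small $\zeta>0$.

**Case 1.** $\beta=1$. Here $a_k=2s^2-8s^4/(k+4s^2)$. Put $\bar k=(8s^2\log_3m)^{1/2}$.

Uniformly for $k\ge(1+\zeta)\bar k$ we have $R_k=o(k^2)$, and Theorem 2.1 gives $N_k=0$. The choice $k=\lfloor(1-\zeta)\bar k\rfloor$ satisfies (12) with margin $\zeta$, so $N_k>0$. This determines the largest support.

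Writing $k=uk_*$, we have

$$a_k\log_3m-\frac{k^2}4=2s^2\log_3m-\frac{k_*^2}4\Big(\frac2{u+4s^2/k_*}+u^2\Big).$$

The function $2/u+u^2$ has its unique minimum on $(0,\infty)$ at $u=1$, with value $3$. For $k\le3k_*$ we have $R_k=o(k_*^2)$ uniformly. Theorem 3.1 at $k=\lfloor k_*\rfloor$ therefore gives the stated lower bound. Theorem 2.1 gives the matching upper bound for every $k\le3k_*$. If also $|u-1|\ge\zeta$, this upper bound gains a factor $3^{-c'k_*^2}$ for some $c'=c'(\zeta)>0$.

For $k>3k_*$ we have $e^{R_k}\le3^{k^2/8}$, and hence $N_k\le m^{2s^2}3^{-9k_*^2/8}$. Only $O(\bar k)=e^{o(k_*^2)}$ support sizes occur. Summing over them gives the total and the typical size.

**Case 2.** $\beta=0$. Here $a_k=k/2$. With $k_0=\log_3m$,

$$a_k\log_3m-\frac{k^2}4=\frac{k_0^2-(k-k_0)^2}4.$$

Theorem 2.1 excludes $k\ge(2+\zeta)k_0$. Below that size, $R_k=o(k_0^2)$ uniformly. Apply Theorem 3.1 at $\lfloor k_0\rfloor$ and at $\lfloor(2-\zeta)k_0\rfloor$, and sum the upper bounds as in Case 1. ∎

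### 4.2 "Tight Constraint + Constant Stepsize"

Call a point *attracting* if every run started in some neighborhood of it in $\Delta_r$ converges to it.

**Theorem 4.2** *Fix $\varepsilon\in(0,4)$ and let $r\le(4-\varepsilon)\log_3m$. W.h.p. the number of local minimizers of (P) with exactly $r$ nonzero entries is*

$$\big(m^r3^{-r^2/4}\big)^{1+o(1)}.$$

*The same estimate holds for the number of them that are attracting for every constant stepsize $\lambda\in(0,1/\|A\|)$.*

*Proof* Theorem 2.1 with $\lambda=0$ gives the upper bound. For $\lambda=m^{-1/2}$ we have $t=1$ and $\theta_r=r$. Theorem 3.1 then supplies the required number of nondegenerate $\sqrt m$-stationary points. W.h.p. $\|A\|\ge\|Ae_1\|\ge\sqrt m$. By Lemma 2.1(c), each such point $\bar x$ is a strict local minimizer with $T_\lambda(\bar x)=\{\bar x\}$ for all $\lambda<1/\|A\|$.

Fix such a $\lambda$. There are finitely many fixed points, since each face contains at most one. Choose a closed ball $\mathcal B$ about $\bar x$ in which $\bar x$ is the only fixed point and the only minimizer of $f$ on $\Delta_r\cap\mathcal B$. Since $T_\lambda$ has a closed graph and values in a compact set, there is $\rho>0$ with $T_\lambda(y)\subset\mathcal B$ whenever $\|y-\bar x\|\le3\rho$. For small $\zeta>0$, the neighborhood

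$$\mathcal U=\{x\in\Delta_r\cap\mathcal B: f(x)\le f(\bar x)+\zeta\}$$

lies within distance $\rho$ of $\bar x$.

A step without extrapolation does not increase $f$. An accepted extrapolated step satisfies $f(x_{n+1})\le f(x_{n-1})$. By induction, a run started in $\mathcal U$ stays in $\mathcal U$. Its accumulation points are fixed points, so it converges to $\bar x$. ∎

**Remark 1** Formula (2) shows at which stepsize these minimizers stop being fixed points. For fixed $r$ and $\lambda=\alpha/\sqrt{2\ln m}$, with $\alpha>0$ fixed, Theorem 3.1 gives

$$\frac{\ln N_r}{\ln m}\longrightarrow r-\Big(1-\frac s{\alpha r\sigma_r}\Big)_+^2(r-a_r)\quad\text{in probability.}$$

The exponent equals $r$ for $\alpha\le s/(r\sigma_r)$ and then decreases towards $a_r$. The relevant scale is thus $(\ln m)^{-1/2}$, whereas $1/\|A\|$ is of order $m^{-1/2}$.

### 4.3 "Tight Constraint + Variable Stepsize"

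Rule (20) measures curvature only along sparse directions. This keeps its stepsizes large enough to exclude most of the points in Theorem 4.2 when $r$ is large.

**Theorem 4.3** *Let $\beta=1$, and let $\lambda_1>0$ and $\mu_1$ be independent of $m$. Let $\Omega$ be the set of all accumulation points of all runs with rule (20) and $x_0\in\Delta_r$. For any $r=r(m)$, w.h.p.*

$$|\Omega|\le m^{C+10s\sqrt r/\mu_1}.$$

*If $r$ is fixed, the constant $C$ can be replaced by $2s^2+o(1)$.*

*Proof* Apply Lemma 2.3(a), with $u=2\ell\sqrt r$, to all principal submatrices of order $\min\{3r,m\}$. Except with probability $m^{3r}m^{-4r}$, each has norm at most

$$4\sqrt{3r}+4\ell\sqrt r\le5\ell\sqrt r.$$

Every $d_n$ is a combination of at most three iterates, so it has at most $3r$ nonzero entries. By (20), every run satisfies

$$\lambda^*\ge\underline\lambda:=\frac{\mu_1}{5\ell\sqrt r}$$

once $m$ is so large that $\lambda_1\ge\underline\lambda$. Lemma 2.1(a) and the monotonicity of (1) in $\tau$ give

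$$|\Omega|\le\sum_{k<r}M_k(0)+M_r(1/\underline\lambda).$$

For the last term, $\sigma_r\ge1$ implies $t\le5s/(\mu_1\sqrt r)$. By (3), every exponent $\theta$ involved is at most $2s^2+10s\sqrt r/\mu_1$. Now apply (6), (9) and Markov's inequality. For fixed $r$, the prefactors in (6) are $m^{o(1)}$. ∎

For example, suppose $\beta=1$, $r\to\infty$ and $r=o(\ln m)$. Then the constant stepsize has $m^{(1+o(1))r}$ attracting local minimizers with an active constraint, while the variable stepsize has only $m^{O(\sqrt r)}$ possible accumulation points.

**Remark 2** These results are asymptotic, and they count limit points rather than iterations. The choice $r=\lfloor m/100\rfloor$ eventually falls under Theorems 2.2 and 4.1. At the sizes $m=500,1000,2000$ tested in [19], it is still below $4\log_3m$, and we make no quantitative claim for those sizes.

## A Proof of Lemma 2.1

*Proof* Let $S$ be the support of $x$, and put $g=\nabla f(x)$ and $z=x-\lambda g$.

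(a) Suppose $x$ is a nearest point to $z$ in $\Delta_r$. Moving a small mass between two coordinates of $S$ shows that $g$ has a constant value $v$ on $S$. If $k<r$, a small mass can also be moved to any $j\notin S$, which gives $g_j\ge v$. If $k=r$, moving all of $x_i$ to a coordinate $j\notin S$ changes $\|x-z\|^2$ by $2x_i(z_i-z_j)$. This change is nonnegative, so $g_j\ge v-x_i/\lambda$ for every $i\in S$.

Conversely, assume (1). Adding $\lambda v$ to every coordinate of $z$ does not change its projection onto $\Delta_r$. The new vector agrees with $x$ on $S$, and its other entries are $\lambda(v-g_j)$.

If $k<r$, these entries are nonpositive, so $x$ is the unique nearest point in the nonnegative orthant. If $k=r$, they are at most $x_{\min}$, so $x$ is a nearest point among the nonnegative vectors with at most $r$ nonzero entries. It is the only one when the inequalities are strict. Both sets contain $\Delta_r$, and hence $x\in T_\lambda(x)$.

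(b) At a local minimizer, the same small moves show that $g$ is constant on $S$, and that $g_j\ge v$ outside $S$ when $k<r$. Minimality within the face makes $A$ positive semidefinite on $V_S$. When $k=r$, the inequalities in (1) follow from (a) if $\lambda>0$, and they are void if $\lambda=0$.

(c) If $k=r$, then $\Delta_r$ coincides near $x$ with the face containing $x$. On this face, $f$ is strictly convex and stationary at $x$. If $k<r$, then $x$ satisfies the KKT conditions on $\Delta_m$ with strict complementarity, together with the second-order sufficient condition. In both cases $x$ is a strict local minimizer. The identity $T_\lambda(x)=\{x\}$ was shown in (a) for $\lambda>0$, and it is trivial for $\lambda=0$. ∎

## B Proof of Lemma 2.2

*Proof* The second bound follows from $\Phi\le1$ and $k-a_k\ge1/2$. It implies the first when $h=\infty$, so assume $h<\infty$.

Put $y=z+h$ and $\bar y=\min\{y_+,\ell\}$. A binomial probability is at most one, so

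$$\binom mk\Phi(y)^{m-k}\le\min\big\{m^k,\ (1-\Phi(y))^{-k}\big\}\le(C\ell)^ke^{k\bar y^2/2}.$$

The last step uses $1-\Phi(y)\ge e^{-y_+^2/2}/(C\ell)$ for $y\le\ell$, and $m^k=e^{k\ell^2/2}$ for $y>\ell$.

We have $z^2\ge(\bar y-h)_+^2$. The function $u\mapsto ku^2-(k-a_k)(u-h)_+^2$ is nondecreasing on $[0,\ell]$. Hence

$$k\bar y^2-(k-a_k)z^2\le k\ell^2-(k-a_k)(\ell-h)_+^2=\theta_k(\tau)\,\ell^2.$$

The range $|z|\le\ell$ therefore contributes at most $2\ell(C\ell)^km^{\theta_k(\tau)}$ to $J_k$. The remaining range contributes at most

$$m^k\int_{|z|>\ell}e^{-(k-a_k)z^2/2}\,dz\le\frac{4m^{a_k}}\ell\le\frac{4m^{\theta_k(\tau)}}\ell.$$

Adding the two contributions proves the lemma. ∎
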